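\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Np}{\mathbb N_+}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\mask}{mask}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nobreak\noindent\ignorespaces}
\renewcommand{\arraystretch}{1.3}

\title{Universal approximation of causal maps between Hadamard manifolds:
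an interpolation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting the conditional law of a Volterra process leads to the problem of
approximating causal maps between non-positively curved manifolds. Arabpour,
Armstrong, Galimberti, Kratsios and Livieri showed that hypergeometric networks
solve this problem at quantitative rates. Their proof imports two sharp
approximation theorems for ReLU networks and a ``dynamic weaving lemma''. We give
a short proof that uses none of these results. First, we obtain the static rates
from piecewise linear interpolation in one variable and a three-neuron identity.
The hardest case becomes a matter of adding two stored integers and counting
digits. Next, we place a clock in the latent state, so that the hypernetwork is
itself a linear interpolant. For a horizon $T$ it has one hidden layer, in place
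of $\tilde{\mathcal O}(T^{3/2})$, and its size is linear in $T$.
\end{abstract}

\noindent\textbf{Keywords:} Geometric Deep Learning, Universal Approximation,
Causal Maps, Hypernetworks, Bit Extraction.

\section{Introduction}

A causal map turns one sequence into another without looking ahead. Such maps
arise, for example, when the path of a Volterra process is sent to a Gaussian
approximation of its conditional law. Motivated by this example, \citet{AAGKL}
introduced the \emph{hypergeometric network} (HGN), in which a manifold-valued
``expert'' network reads a window of the recent past and a hypernetwork updates
the expert's parameters. Their main theorem \citep[Theorem~17]{AAGKL} says that
HGNs approximate causal maps of finite virtual memory between Hadamard manifolds,
and it bounds the sizes of the experts and of the hypernetwork.

Most of the work behind that theorem is done in other papers. The experts come
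from \citet{LSYZ} for smooth targets and from \citet{SYZ} for H\"older targets.
On finite sets they are built by emulating an interpolating polynomial. They are
then joined by the dynamic weaving lemma of \citet[Lemma~5]{GKL}, which rests on
a memorization theorem for deep networks.

We prove the theorem directly, including its complexity estimates
(Theorem~\ref{thm:dynamic}). The proof differs from the original in four ways.
1)~One latent coordinate counts time, so the hypernetwork only has to interpolate
$T$ points on a line.
2)~The sharp H\"older rate comes from a single formula, \eqref{eq:key}, which
recovers a quantized value of the target from three table look-ups and one digit
count.
3)~The look-up and digit networks, together with an approximate product, also
give the smooth rate. Finite sets need only one interpolation.
4)~No curvature comparison is used, and the lower curvature bound can be dropped.

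Beyond calculus we quote two textbook facts: the Cartan--Hadamard theorem, and
the fact that odd--even transposition sorts $m$ numbers in $m$ rounds.

\paragraph{Outline}
\begin{enumerate}
\item Section~\ref{s:background} records the geometry we need.
\item Section~\ref{s:approx} defines the models and states the static theorem,
followed by the dynamic one.
\item Section~\ref{s:conclusion} concludes.
\end{enumerate}
Appendix~\ref{a:tables} compares our estimates with the original ones and
explains how we read several misprints there. The complete proof is in
Appendices~\ref{a:aux}--\ref{a:dynamic}.

\subsection{Related Work}

Hypernetworks were popularized by \citet{HDL}. The plan of approximating at each
time separately and then memorizing the parameters is due to \citet{AKP} and
\citet{GKL}. The reduction to Euclidean space by exponential charts follows
\citet{KP}. We keep both. The latent state $(\theta_t,t)$ already occurs in the
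training algorithm of \citet{AAGKL}, although their proof does not use it.

The static construction also builds on known ideas. Bit extraction is due to
\citet{BMM}, and \citet{BHLM} extract several bits per layer. \citet{Y18} stores
a H\"older function through its values on a coarse grid and its increments on a
fine one. Lemma~\ref{lem:table} is a weak form of \citet[Theorem~3.1]{DDFHP},
with a short proof because only integer inputs matter.
Lemma~\ref{lem:product} is the sawtooth product of \citet{Y17}, in the wide form
used by \citet{LSYZ}. The latter paper also removes errors near cell boundaries
by medians. \citet{Siegel} and \citet{Nagler} do so with a number of copies
linear in the dimension, as we do.

The closest recent work is that of \citet{Nagler}, who simplifies the standard
components and proves the sharp Euclidean rate for every order of smoothness,
with bounded weights. His theorem is stronger than the Euclidean estimates
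needed here. Its proof interpolates at general knots, flattens the grid by
inserting bridges between its rows, and decodes by a segmented Taylor--Newton
recursion. None of these steps occurs below. Substituting his theorem into the
original argument would also leave the weaving lemma in place.

Our main change to the static argument concerns partial sums of stored
increments. The usual decoder compares a counter with the requested position at
every step and gates the extracted digit; see, e.g., \citet[Lemma~4.6]{Zhang}.
We instead add a stored mask to the code word before decoding. The decoder then
becomes an instance of the network that computes integer parts, and the order in
which cells are visited never has to be computed. The device is borrowed in
spirit from rank queries on bit vectors \citep[cf.][]{Jacobson}.

\section{Geometric Background}\label{s:background}

A \emph{Hadamard manifold} is a complete, connected, simply connected smooth
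Riemannian manifold of non-positive sectional curvature.

\begin{proposition}[{Cartan--Hadamard; \citealp[Chapter~7, Theorem~3.1]{doCarmo}}]
\label{prop:CH}
At every point $x$ of a Hadamard manifold, the exponential map $\Exp_x$ is a
diffeomorphism from the tangent space onto the manifold.
\end{proposition}

We write $\Log_x$ for its inverse. Smooth maps between Riemannian manifolds are
locally Lipschitz, and locally $\alpha$-H\"older maps are $\alpha$-H\"older on
compact sets ($0<\alpha\le1$).

\section{Universal approximation of manifold-valued processes}\label{s:approx}

\subsection{Standing Assumptions}

\begin{assumption}\label{ass}
The input space $\cN$ and the output space $(\cM,g)$ are Hadamard manifolds of
dimensions $D\ge1$ and $d\ge1$.
\end{assumption}

Let $d_g$ be the geodesic distance on $\cM$. Fix $x^\star\in\cN$ and
$y^\star\in\cM$, and identify the tangent spaces there with $\R^D$ and $\R^d$.
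For an integer $H\ge0$, put
\[
n=(1+H)D,\qquad \varphi(x_0,\dots,x_H)=(\Log_{x^\star}x_m)_{m=0}^H,\qquad
\rho=\Exp_{y^\star}.
\]
By Proposition~\ref{prop:CH}, $\varphi:\cN^{1+H}\to\R^n$ and $\rho:\R^d\to\cM$
are diffeomorphisms.

A \emph{network} alternates affine maps with $\sigma=\max\{0,\cdot\}$, applied
componentwise. Its \emph{depth} is the number of hidden layers, and its
\emph{width} is the size of the largest one. All stated depths and widths are
upper bounds. As in \citet{AAGKL}, the weights are arbitrary real numbers.

\subsection{Static Case}

A \emph{geometric deep network} (GDN) is a map
$\hat f_\theta=\rho\circ\Phi\circ\varphi$, where $\Phi:\R^n\to\R^d$ is a network.
The vector $\theta\in\R^P$ lists the weights and biases of $\Phi$. In
\citet{AAGKL} it also contains tangent vectors that move the base points. We
keep these entries and set them to zero.

\begin{theorem}[Approximation by GDNs]\label{thm:static}
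Under Assumption~\ref{ass}, let $\cK\subseteq\cN^{1+H}$ be non-empty and compact,
and let $f:\cN^{1+H}\to\cM$. Suppose that (1) $f$ is $C^k$ with $k\in\Np$, or
(2) $f$ is locally $\alpha$-H\"older with $0<\alpha\le1$, or (3) $\cK$ has $N$
points. For every $J\in\Np$ and $\varepsilon>0$ there is a GDN $\hat f$, with the
depth and width in Table~\ref{tab:static}, such that
\[
\sup_{x\in\cK}d_g\big(f(x),\hat f(x)\big)<\varepsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:static}.\end{proof}

\begin{table}[H]
\centering
\caption{\textbf{Size of the GDN in Theorem~\ref{thm:static}.}}
\label{tab:static}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Depth & Width & $X$\\
\midrule
(1) Smooth & $d(k^2+2n+4)$ & $18n^2k^n\lceil(8X)^{n/2}\rceil+n+d$
 & $\max\{1,C/\varepsilon\}^{1/k}$\\
(2) H\"older & $d(3J+2n+4)$ & $270n^2\lceil V((8X)^n/J^2)\rceil+n+d$
 & $\max\{1,C/\varepsilon\}^{1/\alpha}$\\
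(3) Finite & $1$ & $N$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constants in Table~\ref{tab:static}}
The function $V$ is the inverse of $u\mapsto u^2\log_3(u+2)$ on $[0,\infty)$.
To define $C$, choose an affine bijection $\psi$ of $\R^n$ with
$\psi(\varphi(\cK))\subseteq[0,1]^n$, and put
\begin{equation}\label{eq:chart}
\tilde f=\rho^{-1}\circ f\circ\varphi^{-1}\circ\psi^{-1}:[0,1]^n\to\R^d .
\end{equation}
Let $\Lambda>0$ be an upper bound, over the coordinates $G$ of $\tilde f$, for
\[
\sum_{|\beta|\le k}\frac{\sup|\partial^\beta G|}{\beta!}\quad\text{in case (1)},
\qquad
\sup_{u\ne u'}\frac{|G(u)-G(u')|}{\|u-u'\|_\infty^\alpha}\quad\text{in case (2)}.
\]
Let $C_\rho\ge1$ be a Lipschitz constant of $\rho$ on the closed
$\varepsilon$-neighbourhood of $\rho^{-1}(f(\cK))$. Both constants exist by
Section~\ref{s:background} and compactness. We set $C=4\sqrt d\,C_\rho\Lambda$.

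\subsection{Dynamic/Sequential universality}

We write $x_{[t-H:t]}=(x_{t-H},\dots,x_t)$, and $x_{(t-H:t]}$ for the same window
without its first entry. For $\cK\subseteq\cN^\Z$, the sets $\cK_t$ and
$\cK_{[t-H:t]}$ are the corresponding projections. Sequence spaces carry the
product topology. The next two definitions are those of
\citet[Definitions~15 and~16]{AAGKL}.

\begin{definition}[Hypergeometric network]
An \emph{HGN} with history $H$ and latent dimension $d^\star$ consists of a GDN
architecture with $P$ parameters, a network $h:\R^{d^\star}\to\R^{d^\star}$
called the \emph{hypernetwork}, a point $z_0\in\R^{d^\star}$, and a linear map
$\tilde L:\R^{d^\star}\to\R^P$. It represents the map $F:\cN^\Z\to\cM^\Z$ given by
\[
F(x)_t=\hat f_{\tilde L(z_t)}(x_{[t-H:t]}),\qquad
z_t=h(z_{t-1})\ \text{ for }t>0,\qquad z_t=z_0\ \text{ for }t\le0 .
\]
\end{definition}

\begin{definition}[Causal maps of finite virtual memory]\label{def:causal}
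Let $\cK\subseteq\cN^\Z$ be compact. A map $f:\cK\to\cM^\Z$ is \emph{causal with
virtual memory $r\ge0$} if, for all $\varepsilon>0$ and $T\in\Np$, there are a
positive integer $H=H(\varepsilon,T,\cK)\le T$ with
$H\in\mathcal O(\varepsilon^{-r})$ and continuous maps $f_0,\dots,f_T:\cN^H\to\cM$
such that
\[
\max_{0\le t\le T}\ \sup_{x\in\cK}\,d_g\big(f(x)_t,f_t(x_{(t-H:t]})\big)<\varepsilon .
\]
It is \emph{$(r,k,\lambda)$-smooth} if the $f_t$ are $C^k$, with
$\lambda$-Lipschitz $k$th derivatives in some exponential charts. It is
\emph{$(r,\alpha,\lambda)$-H\"older} if they are $\alpha$-H\"older with constant
$\lambda$.
\end{definition}

The original theorem states the latent dimension as $Q+D$, whereas its proof
gives $P+Q$, in agreement with its complexity table. We prove both versions.

\begin{theorem}[Universal approximation of causal maps]\label{thm:dynamic}
Under Assumption~\ref{ass}, let $\cK\subseteq\cN^\Z$ be non-empty and compact,
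and let $f:\cK\to\cM^\Z$ be causal with virtual memory $r$. Suppose that
(1) $f$ is $(r,k,\lambda)$-smooth, or (2) $f$ is $(r,\alpha,\lambda)$-H\"older,
or (3) every $\cK_t$ is finite. Fix $J,Q\in\Np$ and $0<\delta<1$, and put
$T=\lfloor\delta^{-Q}\rfloor$. For every $\varepsilon>0$ there is an HGN $F$ with
history $H=H(\varepsilon/2,T,\cK)\lesssim\min\{T,\varepsilon^{-r}\}$ such that
\[
\max_{0\le t\le T}\ \sup_{x\in\cK}\,d_g\big(f(x)_t,F(x)_t\big)<\varepsilon .
\]
Its hypernetwork has depth $1$, width $T$, and at most $4d^\star T$ parameters.

Let $L$ and $w$ be the largest depth and width that Table~\ref{tab:static}
assigns, at accuracy $\varepsilon/2$, to the maps $f_t$ on $\cK_{[t-H:t]}$ for
$0\le t\le T$. Either of the following can be arranged.
\begin{enumerate}
\item[(a)] The GDN has depth $L$ and width $w$, and $d^\star=P+Q$.
\item[(b)] The GDN has depth $L+1$ and width $(T+1)\max\{w,3d\}$, and
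$d^\star=Q+D$. In fact any $d^\star\ge2$ is possible.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:dynamic}.\end{proof}

\begin{table}[H]
\centering
\caption{\textbf{Size of the hypernetwork in Theorem~\ref{thm:dynamic}(a).}}
\label{tab:dynamic}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{AAGKL} & This paper\\
\midrule
Depth & $\tilde{\mathcal O}(T^{3/2})$ & $1$\\
Width & $(P+Q)T+12$ & $T$\\
Parameters & $\tilde{\mathcal O}(T^4(P+Q)^3)$ & $4(P+Q)T$\\
Latent dimension & $P+Q$ & $P+Q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s:conclusion}

The universality of HGNs, with its rates, follows from interpolation in one
variable and elementary arithmetic on digits. The argument also shows that the
relation $T=\lfloor\delta^{-Q}\rfloor$ plays no role, since one clock coordinate
serves every horizon.

\subsection*{Future Research}
Our code words are exponentially large in $J$, as are the weights in \citet{SYZ}.
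It would be useful to know whether masking can also shorten the bounded-weight
construction of \citet{Nagler}.

\appendix

\section{Explicit Tables}\label{a:tables}

This appendix is not used in the proofs. Table~\ref{tab:old} gives the static
estimates of \citet{AAGKL} in our notation, with $C$ in the role of their
regularity constants. Those constants, like ours, are norms of the target in
exponential charts.

\begin{table}[H]
\centering\small
\caption{\textbf{The original static estimates}, with $U_1=\lceil JX^{n/2}\rceil$
and $U_2=\lceil V(X^n/J^2)\rceil$.}
\label{tab:old}
\begin{tabular}{@{}lll@{}}
\toprule
Case & Depth & Width\\
\midrule
(1) & $d\big(1+18k^2(J+2)\log_2(4J)+2n\big)$
 & $n(d-1)+17k^{n+1}3^n(U_1+2)\log_2(8U_1)$\\
(2) & $d(11J+19+2n)$
 & $n(d-1)+3^{n+3}\max\{n\lfloor U_2^{1/n}\rfloor,U_2+2\}$\\
(3) & $28dN^2J$ & $\mathcal O(\varepsilon^{-1/(2NJ)}+N)$\\
\bottomrule
\end{tabular}
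\end{table}

Every depth in Table~\ref{tab:static} is smaller than its counterpart here.
Every width is at most an absolute constant times its counterpart, because
$V(8^nu)\le8^{n/2}V(u)$ and $n^28^{n/2}=\mathcal O(3^n)$. Together with
Table~\ref{tab:dynamic}, this shows that Theorem~\ref{thm:dynamic}(a) gives the
order estimates of the original theorem. In making the comparison we read four
points of \citet{AAGKL} as follows.
\begin{enumerate}
\item Their static tables interchange $D$ and $d$ and misprint two exponents.
The smooth exponent omits the input dimension, so we use the value $n/(2k)$ from
their Appendix~F.1. The H\"older width as printed stays bounded when
$\varepsilon\to0$ at fixed depth, which is impossible already for $u\mapsto u^2$.
We use the value given by the theorem they invoke \citep[Corollary~1.3]{SYZ}.
\item In case (3), $N$ is the number of distinct windows, as in their Table~2.
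The binomial count in their Appendix~A.2 ignores the order of the entries.
\item Their definition of a causal map lists $f_1,\dots,f_T$, but their
conclusion and their proof include $t=0$. We include $f_0$, since otherwise
$f(x)_0$ is unconstrained.
\item The latent dimension cannot be both $Q+D$ and $\Theta(P)$ as $P\to\infty$.
Part~(a) is the version that their proof addresses. Part~(b) gives $Q+D$ at the
cost of one layer and a factor $\mathcal O(T)$ in $\max\{w,d\}$. This factor does
not depend on $\varepsilon$.
\end{enumerate}

\section{Auxiliary results on ReLU networks}\label{a:aux}

Write $I_m=\{0,\dots,m-1\}$. Composing networks adds their depths, and running
them side by side adds their widths. Affine maps are absorbed into adjacent
layers at no cost. All our inputs range over compact sets, so every intermediate
value $u$ is bounded. One neuron can therefore \emph{carry} it through a layer,
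since $u=\sigma(u+c)-c$ for large $c$. Repeating the last hidden layer and adding
idle neurons pads a network to any larger depth and width.

We use two identities. The first is \emph{interpolation}. Given knots
$\xi_0<\dots<\xi_m$ and vectors $y_0,\dots,y_m$, let
$\mu_j=(y_{j+1}-y_j)/(\xi_{j+1}-\xi_j)$ and $\mu_{-1}=0$. On $[\xi_0,\xi_m]$ the
piecewise linear interpolant is
\begin{equation}\label{eq:interp}
u\longmapsto y_0+\sum_{j=0}^{m-1}(\mu_j-\mu_{j-1})\,\sigma(u-\xi_j).
\end{equation}
This takes one layer of $m$ neurons, \emph{whatever the dimension of the $y_j$}.
In particular, a map that is constant on each of $W$ disjoint compact intervals
is computed there by $2W-2$ neurons: take the endpoints as knots and note that
$\mu_0=0$. The second identity is \emph{selection}. For $i\in\Z$ and $a\in[0,1]$,
\begin{equation}\label{eq:select}
\chi(i,a):=\sigma(i+a)-2\sigma(i)+\sigma(i-a)=
\begin{cases}a,&i=0,\\0,&i\ne0.\end{cases}
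\end{equation}

In the following lemmas, $W\ge2$ and $L,J\ge1$ are integers.

\begin{lemma}[Digits]\label{lem:digits}
Let $0<\eta<1$ and $g_0,\dots,g_{L-1}:I_W\to\R$. There is a network of width $2W$
and depth $L$ that maps
\[
u=\vartheta+\sum_{j<L}e_jW^j\quad(e_j\in I_W,\ 0\le\vartheta\le1-\eta)
\qquad\text{to}\qquad\sum_{j<L}g_j(e_j).
\]
In particular, such a network computes $\lfloor u\rfloor$ for these $u$.
\end{lemma}
\begin{proof}
The leading digit $e_{L-1}$ is constant on each of the $W$ disjoint intervals
$[eW^{L-1},(e+1)W^{L-1}-\eta]$, $e\in I_W$. So $2W-2$ neurons give both $e_{L-1}$
and $g_{L-1}(e_{L-1})$. Two more carry $u$ and a running sum. Repeat with
$u-e_{L-1}W^{L-1}$ in place of $u$.
\end{proof}

\begin{lemma}[Tables]\label{lem:table}
If $A^n\le W^2J$, then every function $I_A^n\to\R$ is computed by a network of
width $5W$ and depth $J+1$.
\end{lemma}
\begin{proof}
The linear map $v\mapsto\sum_{c=1}^nv_cA^{c-1}$ is injective from $I_A^n$ into
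$I_{W^2J}$. After an affine rescaling of the values, it suffices to compute
$i\mapsto a_i\in[0,1]$ on $I_{W^2J}$. Split these indices into $W$ consecutive
blocks of length $WJ$, and let $i_0$ be the first index of the block containing
$i$. The vector $(i_0,a_{i_0},\dots,a_{i_0+WJ-1})$ is constant on each block, so
it is an affine function of one layer of $2W-2$ neurons. By \eqref{eq:select},
\[
a_i=\sum_{j=0}^{WJ-1}\chi(i-i_0-j,\,a_{i_0+j}).
\]
Evaluate $W$ terms in each of $J$ further layers. This takes $3W$ neurons per
layer, and $2W$ more carry the first layer, the index $i$, and the running sum.
\end{proof}

\begin{lemma}[Products]\label{lem:product}
There is a network of width $2W+2$ and depth $L$ that maps each
$(u,v)\in[-1,1]^2$ to a point of $[-1,1]$ within $W^{-2L}$ of $uv$.
\end{lemma}
\begin{proof}
Let $\omega(u)=1-u^2$. At the knots $-1+2j/W$, $0\le j\le W$, let $\pi$
interpolate $\omega$ and let $\tau$ interpolate $(-1)^j$. Between two consecutive
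knots with midpoint $c$, we have
$\omega(u)-\pi(u)=W^{-2}-(u-c)^2=W^{-2}\omega(\tau(u))$. Iterating gives
\[
\omega=\omega_L+W^{-2L}\,\omega\circ\tau^{\circ L},\qquad
\omega_L:=\sum_{j<L}W^{-2j}\,\pi\circ\tau^{\circ j}.
\]
Hence $0\le\omega_L\le1$ and $0\le\omega-\omega_L\le W^{-2L}$ on $[-1,1]$. The
same $W$ neurons give $\pi$ and $\tau$, so $\omega_L$ has width $W+1$ and depth
$L$. Now replace $\omega$ by $\omega_L$ in
$uv=\omega(\frac{u-v}2)-\omega(\frac{u+v}2)$.
\end{proof}

\section{Proof of universality in the static case -- Theorem~\ref{thm:static}}
\label{a:static}

\begin{proof}
In case (3), choose a linear functional that is injective on $\varphi(\cK)$. One
exists because only finitely many hyperplanes of functionals are excluded.
Interpolate the vectors $\rho^{-1}(f(x))$, $x\in\cK$, against its values by
\eqref{eq:interp}. The resulting GDN has depth $1$ and width $N$, and it equals
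$f$ on $\cK$. From now on, let $s=k$ in case (1) and $s=\alpha$ in case (2).

\step{Step 1: Reduction to a real function on the cube}
It suffices to approximate each coordinate $G$ of the map \eqref{eq:chart} on
$[0,1]^n$ to within
\[
2\Lambda X^{-s}\le\frac{\varepsilon}{2\sqrt d\,C_\rho}.
\]
Indeed, run the $d$ resulting networks one after another on $\psi(\varphi(x))$,
carrying the input and the finished outputs. This multiplies the depth by $d$ and
adds $n+d$ to the width. For $x\in\cK$ the output is within
$\varepsilon/(2C_\rho)$ of $\rho^{-1}(f(x))$, so its image under $\rho$ is within
$\varepsilon/2$ of $f(x)$.

\step{Step 2: Reduction to points away from cell boundaries}
Let $R\ge X$ be an integer, to be chosen below, and let $\eta=1/(2n+1)$. For
$u\in[0,1]^n$ and a shift $j\in I_{2n+1}$, put
\[
y=Ru+j\eta\,(1,\dots,1),\qquad v=\lfloor y\rfloor .
\]
Then $v\in I_{R+1}^n$ and $\|u-v/R\|_\infty\le1/R$. Call $j$ \emph{good} for $u$
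if every coordinate of $y-v$ is at most $1-\eta$. As $j$ varies, the fractional
parts of a given coordinate of $y$ are spaced $\eta$ apart, so at most one lies
in $(1-\eta,1)$. Thus at least $n+1$ of the $2n+1$ shifts are good.

Steps 3 and 4 construct, for each $j$, a network $\Phi_j$ with
\begin{equation}\label{eq:good}
|\Phi_j(u)-G(u)|\le2\Lambda R^{-s}\qquad\text{whenever $j$ is good for $u$.}
\end{equation}
An interval that contains $n+1$ of $2n+1$ numbers contains their median. So the
median of the $\Phi_j(u)$ is within $2\Lambda X^{-s}$ of $G(u)$ for every $u$.

To compute it, recall that odd--even transposition sorts $2n+1$ numbers in $2n+1$
rounds of $n$ disjoint comparisons \citep[\S5.3.4, Exercise~37]{Knuth}. A
comparison is the map $(a,b)\mapsto(a-\sigma(a-b),\,b+\sigma(a-b))$, so a round
is one layer of $3n+1$ neurons. Passing from $\Phi_j$ to the median therefore
adds $2n+1$ to the depth and multiplies the widths below by at most $3n$. With
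Step~1, the sizes found below give Table~\ref{tab:static}. Fix $j$, and assume
that it is good for $u$.

\step{Step 3: The H\"older case}
Put $U=\lceil V((8X)^n/J^2)\rceil$, $W=6U$ and $b=\lfloor\log_6W\rfloor\ge1$.
Since $U<6^b$, we have $\log_3(U+2)\le2b$, and hence $W^2J^2b\ge(8X)^n$. Let
\[
A=\lfloor(W^2J)^{1/n}\rfloor,\qquad B=\lfloor(Jb)^{1/n}\rfloor,\qquad R=AB-1 .
\]
Each integer part loses at most a factor $2$, so $R\ge2X-1\ge X$.

Quantize $G$ on the grid by setting $\Delta=\Lambda R^{-\alpha}$ and
$a(v)=\lfloor G(v/R)/\Delta\rfloor$. Then $|G(u)-\Delta\,a(v)|\le2\Delta$, so
\eqref{eq:good} follows once we compute $a(v)$. Also, $a$ changes by $-1$, $0$ or
$1$ between neighbouring grid points.

Write $v=Bq+p$ with $q\in I_A^n$ and $p\in I_B^n$. List $I_B^n$ as
$p_0=0,p_1,\dots,p_{B^n-1}$ so that consecutive points are neighbours. Such a
list exists by induction on $n$: traverse successive slices alternately forwards
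and backwards. Define the integers
\[
\code(q)=\sum_{m=1}^{B^n-1}\big(1+a(Bq+p_m)-a(Bq+p_{m-1})\big)6^m,
\qquad
\mask(p_i)=\sum_{m=1}^{i}3\cdot6^m .
\]
The base-$6$ digits of the code lie in $\{0,1,2\}$, so no digit overflows when
the mask is added. In the sum, the first $i$ increments appear as the digits
$3,4,5$, according as they equal $-1,0,1$. All other digits are at most $2$. Let
$S(z)$ be the number of $5$'s minus the number of $3$'s among the base-$6$ digits
of $z$. Telescoping gives
\begin{equation}\label{eq:key}
\boxed{\;a(Bq+p)=a(Bq)+S\big(\code(q)+\mask(p)\big).\;}
\end{equation}
A network evaluates this formula in three stages.
\begin{enumerate}
\item Compute $v=\lfloor y\rfloor$ and $q=\lfloor y/B\rfloor$, and hence
$p=v-Bq$, by $2n$ copies of Lemma~\ref{lem:digits}. All fractional parts involved
are at most $1-\eta/B$. All coordinates are below $AB\le W^2J^2b\le W^{J+2}$,
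because $b\le W$ and $J^2\le6^{J-1}$. This takes width $4nW$ and depth $J+2$.
\item Look up $a(Bq)$, $\code(q)$ and $\mask(p)$ by Lemma~\ref{lem:table}, which
applies since $A^n,B^n\le W^2J$. This takes width $15W$ and depth $J+1$.
\item The integer $z=\code(q)+\mask(p)$ is below $6^{B^n}\le(6^b)^J$, and $S(z)$
is the sum of $S(e)$ over the $J$ digits $e$ of $z$ in base $6^b\le W$. Compute
it by Lemma~\ref{lem:digits} while carrying $a(Bq)$. This takes width $2W+1$ and
depth $J$.
\end{enumerate}
Thus $\Phi_j$ has depth $3J+3$ and width $15nW=90nU$.

\step{Step 4: The smooth case}
Put $R=\lceil X\rceil$ and $W=\lceil(8X)^{n/2}\rceil$, so that $W^2\ge(4R)^n$.
Let $\lambda_\beta=\sup|\partial^\beta G|/\beta!$, and write
$\partial^\beta G(v/R)/\beta!=\lambda_\beta\gamma_\beta(v)$ with
$|\gamma_\beta(v)|\le1$. With $\zeta=u-v/R$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|G(u)-\sum_{|\beta|<k}\lambda_\beta\,\gamma_\beta(v)\,\zeta^\beta\Big|
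\le R^{-k}\sum_{|\beta|=k}\lambda_\beta .
\end{equation}
The sum on the left has at most $k^n$ terms. Again there are three stages.
\begin{enumerate}
\item Compute $v$, and hence $\zeta$, by $n$ copies of Lemma~\ref{lem:digits}
while carrying $u$. Depth $2$ suffices, since $R+1\le W^2$.
\item Look up all the $\gamma_\beta(v)$ by Lemma~\ref{lem:table} while carrying
$\zeta$. Depth $2$ suffices, since $(R+1)^n\le W^2$.
\item Still carrying $\zeta$, multiply each $\gamma_\beta(v)$ by the
$|\beta|\le k-1$ factors of $\zeta^\beta$ in turn, using
Lemma~\ref{lem:product} with $L=k$. All factors and intermediate results lie in
$[-1,1]$, so the errors add up to at most $kW^{-2k}\le R^{-k}$ for each $\beta$.
\end{enumerate}
Let $\Phi_j$ be the sum of the results with weights $\lambda_\beta$. By
\eqref{eq:taylor}, its error is at most
$R^{-k}\sum_{|\beta|\le k}\lambda_\beta\le\Lambda R^{-k}$, which proves
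\eqref{eq:good}. Its depth is $4+k(k-1)\le k^2+3$, and its width is
$\max\{2nW,5k^nW\}+n\le6nk^nW$.
\end{proof}

\section{Proof of universality in the dynamic case -- Theorem~\ref{thm:dynamic}}
\label{a:dynamic}

\begin{proof}
Take $H$ and $f_0,\dots,f_T$ from Definition~\ref{def:causal} at accuracy
$\varepsilon/2$. Regard each $f_t$ as a map on $\cN^{1+H}$ that ignores its first
argument.

\step{Step 1: The experts}
Each $\cK_{[t-H:t]}$ is compact, and it is finite in case (3).
Theorem~\ref{thm:static} gives GDNs
$\hat f_{\theta_t}=\rho\circ\Psi_t\circ\varphi$ whose uniform distance from
$f_t$ on $\cK_{[t-H:t]}$ is less than $\varepsilon/2$. Pad them to exactly $L$
hidden layers of $w$ neurons, so that all the $\theta_t$ lie in one space $\R^P$.
By the triangle inequality,
\begin{equation}\label{eq:experts}
\max_{0\le t\le T}\ \sup_{x\in\cK}\,
d_g\big(f(x)_t,\hat f_{\theta_t}(x_{[t-H:t]})\big)<\varepsilon .
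\end{equation}

\step{Step 2: The latent states}
For (a), put $z_t=(\theta_t,t,0,\dots,0)\in\R^{P+Q}$, and let $\tilde L$ be the
projection onto the first $P$ coordinates.

For (b), apply one affine rescaling to all the outputs, to be undone in the last
affine map, so that every $\Psi_j$ maps the compact set
$\bigcup_{t=0}^T\varphi(\cK_{[t-H:t]})$ into $[0,1]^d$. On this set,
\eqref{eq:select} gives, coordinatewise,
\[
\Psi_t=\sum_{j=0}^T\chi(t-j,\Psi_j),\qquad 0\le t\le T .
\]
The right side is a network of depth $L+1$ and width $(T+1)\max\{w,3d\}$. The
time $t$ enters only the biases of its last hidden layer, and it does so
affinely. Its parameter vector therefore has the form $\theta'+t\theta''$. Put
$z_t=(1,t,0,\dots,0)\in\R^{d^\star}$, and let $\tilde L$ be the matrix with
columns $\theta',\theta'',0,\dots,0$.

\step{Step 3: The hypernetwork}
In both cases a fixed coordinate of $z_t$ equals $t$. Let $h$ read this
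coordinate and apply \eqref{eq:interp} with knots $0,\dots,T-1$ and values
$z_1,\dots,z_T$. Then $h(z_t)=z_{t+1}$ for $0\le t<T$. The network $h$ has one
hidden layer of at most $T$ neurons, and so at most
$(2T+1)d^\star+T\le4d^\star T$ parameters. The HGN defined by $h$, $z_0$ and
$\tilde L$ satisfies $F(x)_t=\hat f_{\theta_t}(x_{[t-H:t]})$ for all $x\in\cK$
and $0\le t\le T$. The theorem follows from \eqref{eq:experts}.
\end{proof}

\end{document}
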